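# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF RANK ESTIMATES OF REGRESSION COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**1. Summary and introduction.** We give an elementary proof of the main result of Jurečková [8], the asymptotic normality of her rank estimate of a regression vector (Theorem 4.1), and of the uniform asymptotic linearity on which it rests (Theorem 3.1). As in [8], the errors have finite Fisher information, the score function is monotone and square-integrable, the design is asymptotically nonsingular with negligible individual terms, and for Theorem 4.1 the slope constant $\gamma$ is nonzero. The only distributional limit theorem used is Lindeberg's, and no result on ranks or on contiguity is assumed.

The proof in [8] builds on the one-parameter theorem of [7] and needs a concordance condition on the regressors. Heiler and Willers [4] removed that condition by using the convexity of Jaeckel's dispersion [6]. Their route, presented in the appendix of [5] and followed for a related model in Section 3 of [9], is the simplest we know at this generality. (The recent analysis in [13] gives rates, but requires bounded, piecewise Lipschitz scores.) It starts from Hájek's approximation of a rank statistic by a sum of independent terms [3], and so do we. The remaining stages are replaced as follows.

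(i) Contiguity of the shifted distributions is usually derived from an expansion of the log-likelihood ratio and Le Cam's first lemma, or from a Hellinger criterion. We use instead one inequality, valid for every sample size and proved by integrating a derivative (Lemma 3.1).

(ii) The usual proof truncates the scores, compares the resulting rank statistics, and computes their means under the shift. We compare the rank statistic directly with a sum of smooth functions of the observations. The slope then comes from Taylor's formula.

(iii) Uniformity is usually obtained from asymptotic quadraticity of the dispersion and convergence theorems for convex functions. We get it from the rearrangement inequality at finitely many points. The same inequality locates all the minimizers at once, so no separate proof of their boundedness is needed.

The point of the paper is the proof. The theorems are known, also without the concordance condition, and the sources of the individual ideas are given where they are used. The estimate of the intercept in Section 5 of [8] is not considered.

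**2. Notation and assumptions.** The dimension $K$ is fixed, $|\cdot|$ is the Euclidean norm, and limits are taken as $N\to\infty$ unless otherwise indicated. Dependence on $N$ is often suppressed.

ASSUMPTION 1. $Y_i=\alpha+\Delta^0\cdot x_i+e_i$ for $i=1,\dots,N$. The $e_i$ are independent with distribution function $F$, whose density $f$ is absolutely continuous and has Fisher information $I=\int (f'/f)^2f<\infty$.

ASSUMPTION 2. The nonrandom vectors $x_i\in\mathbb R^K$ satisfy

$$\sum_i x_i=0,\qquad \max_i|x_i|\to0,\qquad \Sigma_N=\sum_i x_ix_i^{\top}\to\Sigma,$$

where $\Sigma$ is positive definite.

ASSUMPTION 3. The function $\varphi$ is non-constant, non-decreasing and square-integrable on $(0,1)$. The scores are either

$$a_N(k)=\varphi\big(k/(N+1)\big)\qquad\text{or}\qquad a_N(k)=E\varphi(U_N^{(k)}),\tag{2.1}$$

where $U_N^{(k)}$ is the $k$th order statistic of $N$ independent uniform variables on $(0,1)$.

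REMARK 1. These assumptions follow from those of [8]. In the notation of that paper, take $\Delta=N^{1/2}\beta$ and $x_i=N^{-1/2}(\mathbf c^{(i)}-\bar{\mathbf c})$. The centering only changes $\alpha$ and leaves all ranks unchanged. Assumption 3d of [8] gives $\Sigma_N\to\Sigma$, and its Assumptions 3a and 3b give $\max_i|x_i|\to0$. The concordance condition 3c is not used.

Let $R_i(y)$ be the rank of $y_i$ among the coordinates of $y\in\mathbb R^N$, ties being broken in any manner. Write $e=(e_1,\dots,e_N)$ and $Xt=(t\cdot x_1,\dots,t\cdot x_N)$. With $t=\Delta-\Delta^0$, the residuals $Y_i-\Delta\cdot x_i$ have the same ranks as the coordinates of $e-Xt$. The statistics $S_{Nj}(Y-\Delta\mathbf x)$ of [8] are therefore the coordinates of

$$S_N(t)=\sum_i x_i\,a_N\big(R_i(e-Xt)\big).\tag{2.2}$$

For fixed $t$ there are almost surely no ties. Should the rule for ties make a supremum non-measurable, outer probability is to be understood.

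Put $\psi=\varphi\circ F$. Put $\ell=-f'/f$ where this is defined, and $\ell=0$ elsewhere. The constants of [8] are

$$\gamma=E\,\psi(e_1)\ell(e_1),\qquad A^2=\operatorname{Var}\psi(e_1).$$

A derivative of $f$ at a zero of $f$ must vanish, so $f'=-\ell f$ almost everywhere. We write $\|g\|^2=Eg(e_1)^2$; thus $\|\ell\|^2=I$. By Assumption 2 and Lindeberg's theorem, whenever $\|g\|<\infty$,

$$\sum_i x_i\,g(e_i)=\sum_i x_i\,[g(e_i)-Eg(e_i)]\ \Rightarrow\ \mathcal N\big(0,\ \operatorname{Var}g(e_1)\,\Sigma\big).\tag{2.3}$$

**3. Asymptotic linearity of $S_N(t)$.** Denote the error of the linear approximation by

$$r_N(t)=S_N(t)-S_N(0)+\gamma\Sigma t .$$

THEOREM 3.1. *Under Assumptions 1–3, $\sup_{|t|\le C}|r_N(t)|\to0$ in probability for every $C>0$.*

The proof uses three lemmas. The first bounds the effect of a shift on the probability of an arbitrary event. Differentiating the measure of a moving set is a familiar device in the theory of quasi-invariant measures (see [1], and Section 7 of [14]). We do not know of an earlier use of it for rank statistics.

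LEMMA 3.1. *Let $h\in\mathbb R^N$ and $Z_h=\sum_i h_i\ell(e_i)$. For every Borel set $B\subset\mathbb R^N$ and every $M\ge0$,*

$$P(e+h\in B)\le \exp(M)\,\big[P(e\in B)+E(Z_h-M)_+\big].\tag{3.1}$$

PROOF. Put $p(y)=\prod_i f(y_i)$ and $z(y)=\sum_i h_i\ell(y_i)$. For each $y$ the function $s\mapsto\exp(-Ms)\,p(y-sh)$ is absolutely continuous on $[0,1]$. Its derivative is, for almost every $s$,

$$\exp(-Ms)\,[z(y-sh)-M]\,p(y-sh).$$

Hence

$$\exp(-M)\,p(y-h)\le p(y)+\int_0^1[z(y-sh)-M]_+\,p(y-sh)\,ds.$$

Integrate over $y\in B$, and in the last term enlarge $B$ to $\mathbb R^N$. By Tonelli's theorem and translation invariance, that term becomes $E(Z_h-M)_+$. □

The second lemma is Hájek's approximation [3] (see also Chapter 13 of [15]), stated so as to allow any comparison function $g$. For $y\in\mathbb R^N$ with distinct coordinates put

$$V_g(y)=\sum_i x_i\,\big[a_N(R_i(y))-g(y_i)\big].$$

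LEMMA 3.2. *If $\|g\|<\infty$, then $\limsup E|V_g(e)|^2\le 2\,\|\psi-g\|^2\operatorname{tr}\Sigma$.*

PROOF. Write $R_i=R_i(e)$. The variables $b_i=a_N(R_i)-g(e_i)$ are exchangeable, and $\sum_{i\ne k}x_i\cdot x_k=-\sum_i|x_i|^2$. Therefore

$$E|V_g(e)|^2=(Eb_1^2-Eb_1b_2)\operatorname{tr}\Sigma_N\le 2\,Eb_1^2\operatorname{tr}\Sigma_N .$$

Let $U=F(e_1)$, a uniform variable. By the triangle inequality it remains to show that

$$E\,[a_N(R_1)-\varphi(U)]^2\to0.\tag{3.2}$$

Take the first kind of scores in (2.1). Given $U$, the variable $R_1-1$ is binomial $(N-1,U)$, so $R_1/(N+1)\to U$ in probability. Since $\varphi$ is continuous almost everywhere, $a_N(R_1)\to\varphi(U)$ in probability. Moreover $R_1$ has the law of $\lceil NU\rceil$, and

$$U/2\le \lceil NU\rceil/(N+1)\le(1+U)/2 .$$

So $a_N(R_1)^2$ is stochastically bounded by the integrable variable $\varphi(U/2)^2+\varphi((1+U)/2)^2$. It is thus uniformly integrable, and (3.2) follows.

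For the second kind of scores, $a_N(R_1)=E[\varphi(U)\mid R_1]$, because the ranks are independent of the order statistics. This is the best mean-square approximation of $\varphi(U)$ by a function of $R_1$. The error in (3.2) is therefore no larger than for the first kind. □

The third lemma is the monotonicity found in [7] and, in the form of convexity, in [6].

LEMMA 3.3. *For all $s,t\in\mathbb R^K$,*

$$(t-s)\cdot\big[S_N(t)-S_N(s)\big]\le0.\tag{3.3}$$

PROOF. Let $a$ and $b$ be the vectors of scores assigned to $e-Xt$ and $e-Xs$. They are permutations of the same non-decreasing sequence. The rearrangement inequality gives

$$(a-b)\cdot(e-Xt)\ge0\ge(a-b)\cdot(e-Xs).$$

Subtraction yields $(a-b)\cdot X(t-s)\le0$, which is (3.3). □

PROOF OF THEOREM 3.1. *Step 1: a fixed point $t$.* Put $h=-Xt$, and let $g$ be a smooth function with compact support. Almost surely,

$$r_N(t)=V_g(e+h)-V_g(e)+(T_N+\gamma\Sigma t),\tag{3.4}$$

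where, by Taylor's formula,

$$T_N=\sum_i x_i\,[g(e_i+h_i)-g(e_i)]=-\sum_i x_i\,(t\cdot x_i)\,g'(e_i)+O\Big(\sum_i|x_i|^3\Big).$$

The remainder tends to zero by Assumption 2. The leading term has mean $-\gamma_g\Sigma_Nt$, with $\gamma_g=Eg'(e_1)$, and its coordinates have variance $O(\sum_i|x_i|^4)\to0$. Integration by parts gives $\gamma_g=Eg(e_1)\ell(e_1)$. Thus

$$T_N\to-\gamma_g\Sigma t\ \text{ in probability},\qquad |\gamma-\gamma_g|\le I^{1/2}\|\psi-g\|.\tag{3.5}$$

By (2.3), $Z_h=-t\cdot\sum_i x_i\ell(e_i)$ converges in law to a normal variable $Z$. Its second moments are bounded, so $E(Z_h-M)_+\to E(Z-M)_+$ for each $M$. Since $\exp(M)(Z-M)_+\le\exp(Z)$, dominated convergence shows that $\exp(M)E(Z-M)_+\to0$ as $M\to\infty$.

Let $\varepsilon>0$. First choose $M\ge0$ with $\exp(M)E(Z-M)_+<\varepsilon$. Smooth functions with compact support are dense in $L^2(F)$, so we may next choose $g$ with

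$$2\exp(M)\,\|\psi-g\|^2\operatorname{tr}\Sigma<\varepsilon^3,\qquad I^{1/2}\|\psi-g\|\,|\Sigma t|<\varepsilon .$$

Lemma 3.2 and Chebyshev's inequality give

$$\limsup P\{|V_g(e)|>\varepsilon\}\le\varepsilon\exp(-M).$$

Lemma 3.1, applied to $B=\{y:|V_g(y)|>\varepsilon\}$, then gives

$$\limsup P\{|V_g(e+h)|>\varepsilon\}\le2\varepsilon .$$

By (3.4) and (3.5), $\limsup P\{|r_N(t)|>4\varepsilon\}\le3\varepsilon$. Hence $r_N(t)\to0$ in probability.

*Step 2: uniformity.* That monotonicity turns pointwise into uniform convergence is a known principle (compare [2] and [12]); here is a direct argument. Let $L$ be the operator norm of $\gamma\Sigma$. By (3.3),

$$(t-s)\cdot r_N(t)\le (t-s)\cdot r_N(s)+L|t-s|^2 .\tag{3.6}$$

Fix $\delta>0$ and a finite set $G$ that comes within $\delta$ of every point of the ball $|t|\le C+2\delta$. Suppose $|t|\le C$, and write $r_N(t)=|r_N(t)|\,u$ with $|u|=1$. Choose $s\in G$ within $\delta$ of $t-2\delta u$. Then $(t-s)\cdot u\ge\delta$ and $|t-s|\le3\delta$, so (3.6) yields

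$$\sup_{|t|\le C}|r_N(t)|\le 3\max_{s\in G}|r_N(s)|+9L\delta .$$

The maximum tends to zero in probability by Step 1, and $\delta$ is arbitrary. □

**4. Estimation of the vector $\Delta^0$.** Let $|v|_1=\sum_j|v_j|$. The estimates of [8] are the points of

$$D_N=\big\{\Delta\in\mathbb R^K:\ |S_N(\Delta-\Delta^0)|_1\ \text{is minimal}\big\}.$$

This set is determined by the observations. It is non-empty because $S_N$ has finitely many values. The condition $\gamma\ne0$ below is also imposed in Section 4 of [8], and the limiting covariance has no meaning without it.

THEOREM 4.1. *Suppose that Assumptions 1–3 hold and that $\gamma\neq0$. Put $\hat t_N=(\gamma\Sigma)^{-1}S_N(0)$. Then*

$$\hat t_N\Rightarrow\mathcal N\big(0,\ \gamma^{-2}A^2\Sigma^{-1}\big),\qquad \sup_{\Delta\in D_N}|\Delta-\Delta^0-\hat t_N|\to0\ \text{ in probability}.$$

*Thus all points of $D_N$ are asymptotically normal $(\Delta^0,\gamma^{-2}A^2\Sigma^{-1})$ in the sense of* [8].

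PROOF. Lemma 3.2 with $g=\psi$, together with (2.3), gives $S_N(0)\Rightarrow\mathcal N(0,A^2\Sigma)$. This proves the first assertion.

By (3.3), $t\cdot r_N(t)\le\gamma\,t\cdot\Sigma t$ for every $t$. Theorem 3.1 therefore forces $\gamma\geq0$, and so the least eigenvalue $\lambda$ of $\gamma\Sigma$ is positive. Fix $\varepsilon>0$ and put

$$\eta_N=\sup\{|r_N(t)|:\ |t-\hat t_N|\le\varepsilon\}.$$

Since $\hat t_N$ is bounded in probability, $\eta_N\to0$ in probability by Theorem 3.1. The definitions of $r_N$ and $\hat t_N$ give

$$S_N(t)=r_N(t)-\gamma\Sigma\,(t-\hat t_N).\tag{4.1}$$

In particular $|S_N(\hat t_N)|_1\le K^{1/2}\eta_N$.

Now let $t=\hat t_N+\rho u$ with $|u|=1$ and $\rho>\varepsilon$, and put $s=\hat t_N+\varepsilon u$. By (3.3) and (4.1),

$$|S_N(t)|_1\ \ge\ -u\cdot S_N(t)\ \ge\ -u\cdot S_N(s)\ \ge\ \lambda\varepsilon-\eta_N .\tag{4.2}$$

On the event $(1+K^{1/2})\eta_N<\lambda\varepsilon$, whose probability tends to one, no such $t$ minimizes $|S_N|_1$. On this event every minimizer lies within $\varepsilon$ of $\hat t_N$. □

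The comparison along rays in (4.2) comes from Lemma 4.3 of [8]. Starting the rays at $\hat t_N$, as Pollard [10] does for convex criteria, is what makes a preliminary bound on $D_N$ unnecessary.

REMARK 2. One may prefer to leave $S_N$ undefined at values of $t$ that produce ties, and to minimize over the remaining points. These points are almost surely dense. By (4.1) the infimum of $|S_N|_1$ over them is still at most $K^{1/2}\eta_N$, so the conclusion is unchanged.

REMARK 3. The proof also covers Jaeckel's estimate [6], under the same assumptions. That estimate minimizes

$$J(t)=\sum_i a_N\big(R_i(e-Xt)\big)\,(e_i-t\cdot x_i).$$

The rearrangement inequality gives $J(t)\ge J(s)-(t-s)\cdot S_N(s)$; that is, $-S_N(s)$ is a subgradient of $J$ in the sense of [11]. For $s$ and $t$ as in (4.2), it follows that $J(t)>J(s)$ as soon as $\eta_N<\lambda\varepsilon$. The minimizers of $J$ then also lie within $\varepsilon$ of $\hat t_N$.
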